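\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\Cb}{\overline{\mathbb{C}}_+}
\newcommand{\K}{\mathscr{K}}
\newcommand{\W}{\mathscr{W}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\RH}{\mathcal{R}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Q}{\mathbf{Q}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\kernel}{Ker}
\DeclareMathOperator{\image}{Im}
\DeclareMathOperator{\Sign}{Sign}

\title{Plug-and-Play Distributed Unknown Input Observers with Linear Sliding Motion: An Exact Condition and a Tight $3n/2$ Bound}
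\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent distributed unknown input observer replaces rank conditions at individual nodes by a joint geometric condition. We determine how far this condition can be relaxed while the observer stays plug-and-play: equal sensors run equal local observers, and these work on every connected network up to a given size in which all sensor types occur. We consider linear plants with $n$ states, an injective input matrix and bounded unknown inputs, and diffusively coupled local observers of any order whose sliding motion is linear and time-invariant. In this class the centralized existence condition is not enough. For a two-state plant that satisfies it, no local observers exchanging state estimates work on all complete networks with 37 nodes. In general, an integer program bounds from below the number of signals that a node must transmit. If the sliding poles must stay in a fixed compact stable set, as they do in the original observer, then state estimates suffice as messages exactly when the value of this program is at most $n$. This condition is strictly weaker than the geometric one and is NP-hard to decide. Under the centralized condition $\lfloor 3n/2\rfloor$ signals always suffice, and for every $n\ge2$ some plants need that many.
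\end{abstract}

\section{Introduction}

A distributed observer lets every node of a sensor network reconstruct the state of a plant from its own measurements and the messages of its neighbors \cite{kim,mitra}. When a node sees only some of the plant inputs, one speaks of a distributed unknown input observer (DUIO). The existence conditions for DUIOs have been weakened several times. This paper asks where that process has to stop.

Let the plant
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu,\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
be monitored by sensors of $M$ types. A sensor of type $i\in\mathbf M=\{1,\dots,M\}$ reads $y_i=C_ix$ and a subvector $u_i$ of $u$, either of which may be empty. The remaining inputs form $\bar u_i$, so that $Bu=B_iu_i+\bar B_i\bar u_i$.

The early designs \cite{yang,caowang} need $\rank(C_i\bar B_i)=\rank\bar B_i$ for every $i$. Zhao, Yang, Parisini and Chen \cite{src} removed this requirement for bounded inputs. At a node $k$ of type $i$ they use
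\begin{equation}\label{eq:src}
\begin{split}
\dot{\hat x}_k\in{}&A\hat x_k+B_iu_i+L_i(C_i\hat x_k-y_i)\\
&+\chi W_iW_i^\top r_k+\gamma W_i\Sign(W_i^\top r_k),
\end{split}
\end{equation}
where $r_k$ is the sum of $\hat x_l-\hat x_k$ over the neighbors $l$. The columns of $W_i$ are an orthonormal basis of $\W_{g,i}^*$, the smallest $(C_i,A)$-invariant subspace containing $\image\bar B_i$ for which some $L_i$ makes the quotient dynamics stable. The estimates converge for large $\chi$ and $\gamma$ if
\begin{equation}\label{eq:joint}
\bigcap_{i\in\mathbf M}\W_{g,i}^*=0.
\end{equation}
The extended version \cite{journal} also proves necessity of \eqref{eq:joint} for this particular observer. Variants with output feedthrough appear in \cite{bridging} and \cite[Sec.~2]{caoyin}. Each of these conditions attaches one fixed subspace to every sensor and asks for a trivial intersection. A fusion center needs less, namely the conditions of Hautus \cite{hautus} for the pooled data.

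The matrices in \eqref{eq:src} depend only on the type of the node. Once $\chi$ has been chosen for a maximal network size, redundant sensors can be added or removed, and links rearranged, without redesign. We ask how much of the gap between \eqref{eq:joint} and the centralized condition can be closed while keeping this plug-and-play property. We assume that $B$ is injective, and we admit diffusively coupled local observers of any order whose sliding motion is linear and time-invariant. For this class we prove the following.
\begin{itemize}
\item The number of scalar signals that a node transmits is at least the value of an explicit integer program. The bound holds even when the graph is complete and its size is known, so that only the number of sensors of each type is uncertain (Theorem~\ref{thm:lower}).
\item A matching construction yields a necessary and sufficient condition for state estimates to suffice as messages, among designs whose sliding poles stay in a fixed compact stable set (Theorem~\ref{thm:upper}, Corollary~\ref{cor:exact}). The condition is strictly weaker than \eqref{eq:joint} and strictly stronger than the centralized one.
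\item Under the centralized condition, the worst-case number of signals is exactly $\lfloor3n/2\rfloor$ for $n\ge2$. Deciding whether state estimates suffice is NP-hard, so no polynomial-time test can be exact unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:worst}).
\end{itemize}

Several ingredients have antecedents. Theorems on omitted values are a known source of obstructions to simultaneous stabilization \cite{blondel}. Our integer program has the form of the omniscience problem of information theory \cite{csiszar,rouayheb}, and cut conditions at unstable frequencies are known for fixed linear networks \cite{park}. The construction adapts Rado's transversal theorem \cite{rado} to stable rational functions. It gives each signal a source, as in \cite{mitra}, and spreads it by sign consensus, as in \cite{caoren,src}.

Section~\ref{sec:prel} states the problem and Section~\ref{sec:cond} introduces the new condition. The lower bound is proved in Section~\ref{sec:lower} and the observer is built in Section~\ref{sec:duio}. Section~\ref{sec:case} treats a two-state plant and a vehicle platoon, and Section~\ref{sec:con} concludes.

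\section{Preliminaries and Problem Statement}\label{sec:prel}

\subsection{Notation}
The open right half-plane is $\Cp$. Its closure $\Cb$ is taken in the Riemann sphere and contains $\infty$. The real rational functions without poles in $\Cb$ form a principal ideal domain $\RH$. A matrix over $\RH$ has a left inverse over $\RH$ if and only if it has full column rank at every point of $\Cb$ \cite{vidyasagar}. The map $\Sign$ acts componentwise, with $\Sign(0)=[-1,1]$. We write $\col$ for stacking, $K^\dagger$ for the pseudoinverse and $\sigma_{\min}$ for the least singular value. For a vector $d$ of nonnegative integers, $|d|=\sum_id_i$ and $w^d=\prod_iw_i^{d_i}$.

\subsection{Two Results from Complex Analysis}
Hyperplanes of the complex projective space $\mathbb P^D$ are in general position if the equations of any $D+1$ of them are linearly independent.

\begin{lemma}\label{lem:duf}\cite{dufresnoy,green}
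Let a sequence of holomorphic maps from a disc to $\mathbb P^D$ omit the same $2D+1$ hyperplanes in general position. Then a subsequence converges locally uniformly to a holomorphic map into $\mathbb P^D$.
\end{lemma}

\begin{lemma}\label{lem:hay}\cite{hayman}
If $\varphi$ is holomorphic in the unit disc, omits $0$ and $1$, and has $|\varphi(0)|\le1$, then $\log|\varphi(z)|\le\pi(1+|z|)/(1-|z|)$.
\end{lemma}

We also use Hurwitz's theorem: on a connected open set, a locally uniform limit of zero-free holomorphic functions is zero-free or identically zero.

\subsection{Problem Statement}
The following two assumptions hold throughout.

\begin{assumption}\label{as:B}
The matrix $B$ has full column rank.
\end{assumption}

\begin{assumption}\label{as:u}
The input is measurable and locally bounded, and $\|\bar u_i(t)\|_\infty\le\bar u_{\max}$ for all $i$ and $t$, with a known $\bar u_{\max}>0$.
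\end{assumption}

A \emph{network} is a fixed connected undirected graph together with a type for each node, such that every type occurs at least once. Its adjacency entries are $a_{kl}\in\{0,1\}$ and its Laplacian is $\Lap$. It is \emph{complete} if the graph is complete.

Let $\eta_i=\col(y_i,u_i)$. A node $k$ of type $i$ runs a \emph{local observer of width} $q\ge1$:
\begin{equation}\label{eq:class}
\begin{aligned}
z_k&=Z_i\col(\xi_k,\eta_i)\in\R^q, & r_k&=\textstyle\sum_l a_{kl}(z_l-z_k),\\
\omega_k&=\col(\xi_k,\eta_i,r_k), & \sigma_k&=\Sigma_i\omega_k\in\R^{h_i},\\
\dot\xi_k&\in F_i\omega_k+\Psi_i(\sigma_k), & \hat x_k&=H_i\omega_k .
\end{aligned}
\end{equation}
Here $z_k$ is the message, and $\xi_k$ has any finite dimension. The set-valued map $\Psi_i$ is arbitrary except that
\begin{equation}\label{eq:psi}
\Psi_i(0)\supseteq\{J_i\lambda:\lambda\in\R^{h_i},\ \|\lambda\|_\infty\le1\}
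\end{equation}
for a matrix $J_i$ of full column rank. Solutions are absolutely continuous and satisfy the inclusion almost everywhere. The class contains linear observers ($h_i=0$), the observer \eqref{eq:src}, and observers with unit-vector or super-twisting injections. The nodes \emph{exchange estimates} if $z_k=\hat x_k$.

\begin{definition}\label{def:duio}
Let $\xi=\col(\xi_k)$. The local observers form a \emph{DUIO} on a network if, for all admissible inputs:
\begin{itemize}
\item[(a)] solutions exist on $[0,\infty)$ from every initial state, and $\hat x_k-x\to0$ along all of them, for all $k$;
\item[(b)] for each $\varepsilon>0$ there is $\delta>0$, independent of the input, such that every solution with $\|x(0)\|+\|\xi(0)\|\le\delta$ satisfies $\|\hat x_k-x\|\le\varepsilon$ on its interval of definition, and also $\|\xi\|\le\varepsilon$ if $x\equiv0$ and $u\equiv0$.
\end{itemize}
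\end{definition}

Let $s\in\C$, and let complex vectors $x,u$ satisfy $(sI-A)x=Bu$. The amplitudes of a sliding motion proportional to $e^{st}$ solve
\begin{equation}\label{eq:slide}
s\xi_k=F_i\omega_k+J_i\lambda_k,\qquad \Sigma_i\omega_k=0
\end{equation}
at all nodes. This is a square linear system in $(\xi,\lambda)$. For $x=0$ and $u=0$ we write it as $s\xi=\mathbf F\xi+\mathbf J\lambda$, $\boldsymbol\Sigma\xi=0$. We call $s$ a \emph{sliding pole} if the system is singular. We call $\infty$ a sliding pole if the system $\xi=\mathbf J\lambda$, $\boldsymbol\Sigma\xi=0$ is singular, that is, if $\boldsymbol\Sigma\mathbf J$ is singular.

\begin{definition}\label{def:pnp}
A \emph{plug-and-play design} of width $q$ gives, for every $N$, one local observer of width $q$ per type, such that these form a DUIO on every network with at most $N$ nodes. The design is \emph{uniform} if the sliding poles of all these DUIOs, for all $N$, lie in one compact subset of the open left half-plane.
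\end{definition}

The local observers, including their orders, may depend on $N$ and on the whole list of types. Under \eqref{eq:joint}, the observer \eqref{eq:src} is a uniform plug-and-play design (Remark~\ref{rem:src}). The problem is to decide which widths are possible, and when the nodes can exchange estimates.

\section{A Frequency-Wise Subspace Condition}\label{sec:cond}

\subsection{The Integer Program}
The amplitudes that type $i$ cannot see at frequency $s$ form the subspace
\[
\K_i(s)=\{x\in\C^n: C_ix=0,\ (sI-A)x\in\image\bar B_i\},
\]
with $\K_i(\infty)=\kernel C_i\cap\image\bar B_i$. Choose a real matrix $P_i$ with $\kernel P_i=\image\bar B_i$. Then $\K_i(s)=\kernel R_i(s)$ on $\Cb$, where
\begin{equation}\label{eq:R}
R_i(s)=\col\Big(C_i,\ \frac{P_i(sI-A)}{s+1}\Big).
\end{equation}
Define $\K_0$ and $R_0$ in the same way for a sensor without data, that is, with $C_0$ empty and $\bar B_0=B$. For $S\subseteq\mathbf M$ let $\K_S=\bigcap_{i\in S}\K_i$, with $\K_\varnothing=\K_0$. Put
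\[
\nu_0=\max_{s\in\Cb}\dim\K_0(s).
\]
Then $\nu_0\le n$, and $\nu_0=m$ if $(A,B)$ is stabilizable. By Assumption~\ref{as:B}, the conditions of \cite{hautus} for a linear unknown input observer with access to all data read
\begin{equation}\label{eq:central}
\K_{\mathbf M}(s)=0\quad\text{for all }s\in\Cb .
\end{equation}
This is what we call the centralized condition.

A vector $d$ of $M$ nonnegative integers is \emph{feasible at $s$} if
\begin{equation}\label{eq:feas}
\sum_{i\notin S}d_i\ge\dim\K_S(s)\quad\text{for all nonempty }S\subseteq\mathbf M .
\end{equation}
One may think of $d_i$ as the number of signals for which type $i$ is responsible. With $\min\varnothing=\infty$, define
\begin{align*}
q^\circ&=\min\{|d|: d\text{ is feasible at every }s\in\Cp\},\\
q^*&=\min\{|d|: d\text{ is feasible at every }s\in\Cb\}.
\end{align*}
The essential point is that one $d$ has to serve all frequencies. We have $q^\circ\le q^*$. Equality holds if no matrix $\col(R_i)_{i\in S}$ drops below its normal rank on the imaginary axis or at infinity.

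\begin{remark}\label{rem:weaker}
Condition \eqref{eq:joint} implies $q^*\le n$. Indeed, if $s\in\Cb$ is finite and $x\in\K_i(s)$, then $(sI-A-L_iC_i)x\in\W_{g,i}^*$. The quotient dynamics are stable, so $x\in\W_{g,i}^*$. Also $\K_i(\infty)\subseteq\W_{g,i}^*$. By \eqref{eq:joint}, $\R^n$ has a basis in which $d_i$ vectors are taken from $(\W_{g,i}^*)^\perp$, with $|d|=n$. This gives $\dim\K_S(s)\le n-\sum_{i\in S}d_i$, which is \eqref{eq:feas}.
\end{remark}

\begin{example}\label{ex:two}
Let $A=\diag(1,2)$ and $B=I_2$. Type 1 reads only the first input, type 2 only the second input, and type 3 only the output $x_1-x_2$. Then
\[
R_1=\begin{bmatrix}\frac{s-1}{s+1}&0\end{bmatrix},\quad
R_2=\begin{bmatrix}0&\frac{s-2}{s+1}\end{bmatrix},\quad
R_3=\begin{bmatrix}1&-1\end{bmatrix},
\]
and \eqref{eq:central} holds. The subspaces $\K_{\{1,2\}}(1)$, $\K_{\{1,2\}}(2)$, $\K_{\{1,3\}}(1)$ and $\K_{\{2,3\}}(2)$ are nonzero, which forces $d_i\ge1$ for all $i$. The vector $(1,1,1)$ is feasible on $\Cb$. Hence $q^\circ=q^*=3>n$.
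\end{example}

\subsection{Transversals over Stable Rational Functions}
Condition \eqref{eq:feas} is pointwise in $s$, whereas an observer needs stable filters. The next lemma supplies them. For a submodule $\M$ of $\RH^{1\times n}$, let $\M(s)$ be the complex span of the values of its elements at $s$.

\begin{lemma}\label{lem:rado}
Let $\M_0,\dots,\M_q$ be submodules of $\RH^{1\times n}$, and put $\V_I=\M_0+\sum_{j\in I}\M_j$. Suppose that
\begin{equation}\label{eq:rado}
\dim\V_I(s)\ge n-q+|I|
\end{equation}
for all $I\subseteq\{1,\dots,q\}$ and $s\in\Cb$. Then there are rows $T_j\in\M_j$, $j=1,\dots,q$, such that $\M_0(s)$ and $T_1(s),\dots,T_q(s)$ span $\C^{1\times n}$ for all $s\in\Cb$.
\end{lemma}

\begin{proof}
We use induction on $q$, the case $q=0$ being trivial. Call $I\subseteq\{1,\dots,q-1\}$ \emph{tight at $s$} if \eqref{eq:rado} is an equality. It suffices to find $T_q\in\M_q$ with
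\begin{equation}\label{eq:avoid}
T_q(s)\notin\V_I(s)\quad\text{whenever $I$ is tight at $s$},
\end{equation}
because the hypothesis then holds for $\M_0+\RH T_q,\M_1,\dots,\M_{q-1}$.

If $I$ is tight at $s$, then \eqref{eq:rado} for $I\cup\{q\}$ gives
\begin{equation}\label{eq:notin}
\M_q(s)\not\subseteq\V_I(s).
\end{equation}
The union of two sets that are tight at $s$ is tight at $s$. This follows from \eqref{eq:rado} and
\[
\dim\V_{I\cup I'}(s)+\dim\V_{I\cap I'}(s)\le\dim\V_I(s)+\dim\V_{I'}(s).
\]

Outside a finite set $\mathcal E\subset\Cb$, each $\dim\V_I(s)$ equals the rank of $\V_I$, so the tight sets do not depend on $s$. Suppose first that there are tight sets outside $\mathcal E$. Let $I^*$ be the largest one, and let $\V$ be the $\R(s)$-span of $\V_{I^*}$. The module $\M_q/(\M_q\cap\V)$ is finitely generated and torsion-free, hence free. It is nonzero by \eqref{eq:notin}. Thus $\M_q$ has a basis $b_1,\dots,b_\rho$ in which $b_1,\dots,b_a$ are independent modulo $\V$, with $a\ge1$, and the other elements lie in $\V$. After adding finitely many points to $\mathcal E$, the same holds for the values $b_j(s)$ and the space $\V_{I^*}(s)$ whenever $s\notin\mathcal E$. Therefore
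\[
T_q=\textstyle\sum_j\beta_jb_j,\qquad\beta\in\R^\rho,
\]
satisfies \eqref{eq:avoid} outside $\mathcal E$ as soon as $\beta_1\ne0$. If there are no tight sets outside $\mathcal E$, take any basis and impose no restriction on $\beta$.

By \eqref{eq:notin}, each of the finitely many conditions \eqref{eq:avoid} with $s\in\mathcal E$ excludes a proper subspace of $\R^\rho$. Finitely many proper subspaces do not cover $\R^\rho$, so a suitable $\beta$ exists.
\end{proof}

\section{A Lower Bound on the Width}\label{sec:lower}

We first pass from Definition~\ref{def:duio} to the sliding equations.

\begin{lemma}\label{lem:freq}
A DUIO has no sliding pole in $\Cp$. If $s\in\Cb$ is finite and $(sI-A)x=Bu$, then every solution of \eqref{eq:slide} has $\hat x_k=x$ for all $k$.
\end{lemma}

\begin{proof}
Let $(x,u,\xi,\lambda)$ solve \eqref{eq:slide}. Take $c\in\C$ so small that $\|cu\|_\infty\le\bar u_{\max}$ and $\|c\lambda\|_\infty\le1$. By \eqref{eq:psi}, for every $t_1>0$ the function
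\[
t\mapsto\mathrm{Re}\big(c\,e^{s(t-t_1)}(x,u,\xi)\big)
\]
solves \eqref{eq:plant} and \eqref{eq:class} on $[0,t_1]$, with an admissible input.

Let $\mathrm{Re}\,s>0$. As $t_1\to\infty$, the initial value tends to zero and the terminal value does not change. Definition~\ref{def:duio}(b) gives $\mathrm{Re}(c(\hat x_k-x))=0$ for all small $c$, so $\hat x_k=x$. If $x=0$ and $u=0$, it also gives $\xi=0$. Then $\mathbf J\lambda=0$, so $\lambda=0$.

If $\mathrm{Re}\,s=0$, the same function is a periodic or constant solution on $[0,\infty)$, and Definition~\ref{def:duio}(a) gives $\hat x_k=x$.
\end{proof}

Up to relabeling, a complete network with $N$ nodes is determined by the numbers $w_i$ of nodes of each type. These range over
\[
\mathbf W_N=\{w\in\mathbb Z^M: w_i\ge1\text{ for all }i,\ |w|=N\}.
\]
We treat two cases at once. In the first, $\Omega=\Lambda=\Cp$. In the second, $\Lambda=\Cb$ and $\Omega$ is the complement, in the Riemann sphere, of a closed disc in the open left half-plane. In both cases $\Lambda\subseteq\Omega$, and $\Omega$ is conformally a disc.

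\begin{lemma}\label{lem:det}
Let $N\ge M(q+1)$. Suppose that local observers of width $q$ form a DUIO without sliding poles in $\Omega$ on every complete network with $N$ nodes. Then there is a form
\[
\Delta(s,w)=\sum_{|d|=q}c_d(s)\,w^d,
\]
with coefficients holomorphic in $\Omega$, such that:
\begin{itemize}
\item[(a)] $\Delta(s,w)\ne0$ for all $s\in\Omega$ and $w\in\mathbf W_N$;
\item[(b)] if $s\in\Lambda$ and $c_d(s)\ne0$, then $d$ is feasible at $s$.
\end{itemize}
\end{lemma}

\begin{proof}
Near $s=\infty$, divide the first equation of \eqref{eq:slide} by $s$ and use $\lambda_k/s$ as the unknown. The coefficients are then holomorphic at $\infty$, and the homogeneous system there is the one that defines a sliding pole at $\infty$. So the proof of (a) below covers this point too.

(a) On a complete network $r_k=N(\bar z-z_k)$, where $\bar z$ is the mean of the messages. Regard $\bar z$ and $\eta_i$ as given. Then \eqref{eq:slide} at one node is a square system in $(\xi_k,\lambda_k)$ that depends on the type and on $N$, but not on $w$.

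This system is nonsingular for $s\in\Omega$. Otherwise, choose $w$ with $w_i\ge2$. Put a null vector at one node of type $i$, its negative at another, and zero elsewhere. The messages then have mean zero, so $s$ is a sliding pole of the network, which is excluded.

Solving the single-node systems gives
\begin{equation}\label{eq:node}
z_k-\bar z=\Theta_i\eta_i-\Gamma_i\bar z,\qquad \hat x_k=X_i\bar z+Y_i\eta_i,
\end{equation}
with matrices that are holomorphic in $\Omega$ and independent of $w$. The network equations are satisfied exactly when $\bar z$ is the mean of the resulting $z_k$, that is, when
\begin{equation}\label{eq:mean}
\Gamma\bar z=\sum_iw_i\Theta_i\eta_i,\qquad \Gamma=\sum_iw_i\Gamma_i .
\end{equation}
Let $\Delta=\det\Gamma$, a form of degree $q$ in $w$. A nonzero null vector of $\Gamma$ would produce a sliding pole. This proves (a).

(b) The first $M-1$ coordinates of the points of $\mathbf W_N$ cover the grid $\{1,\dots,q+1\}^{M-1}$. A form of degree $q$ that vanishes on $\mathbf W_N$ therefore vanishes on the hyperplane $\sum_iw_i=N$, and hence identically. So forms of degree $q$ are determined by their values on $\mathbf W_N$.

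Fix $s_0\in\Lambda$, a nonempty set $S$ and a type $j\in S$. Let the $\nu\ge1$ columns of $K$ be a basis of $\K_S(s_0)$; for $\nu=0$ there is nothing to prove. Let $\mathcal P$ be the span of the monomials $w^d$ with $|d|=q$ and $\sum_{i\notin S}d_i\ge\nu$. We must show that $\Delta(s_0,\cdot)\in\mathcal P$.

Suppose that $s_0$ is finite, and evaluate all matrices at $s_0$. Write $(s_0I-A)K=BK'$. By Assumption~\ref{as:B}, the rows of $K'$ that belong to inputs read by a type in $S$ vanish. Let $E_i$ collect the data $\eta_i$ of the $\nu$ state--input pairs given by the columns of $K$ and $K'$. Then $E_i=0$ for $i\in S$. Put $G=\sum_{i\notin S}w_i\Theta_iE_i$. Lemma~\ref{lem:freq} at a node of type $j$, together with \eqref{eq:node} and \eqref{eq:mean}, gives
\[
X_j\Gamma^{-1}G=K\quad\text{for all }w\in\mathbf W_N .
\]
By the Schur complement formula,
\begin{equation}\label{eq:border}
\Xi(w):=\det\begin{bmatrix}\Gamma&G\\-K^\dagger X_j&0\end{bmatrix}
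=\Delta\,\det(K^\dagger X_j\Gamma^{-1}G),
\end{equation}
so $\Xi=\Delta(s_0,\cdot)$ on $\mathbf W_N$. In the bordered matrix, the first $q$ rows are linear in $w$ and the others are constant. Each of the last $\nu$ columns is linear in the variables $w_i$, $i\notin S$. Hence $\Xi\in\mathcal P$, and so $\Delta(s_0,\cdot)\in\mathcal P$.

Suppose that $s_0=\infty$. Then $K=BK'$, where the same rows of $K'$ vanish, and $C_iK=0$ for $i\in S$. For large real $s$, use the inputs $sK'$ and the states $K_s=s(sI-A)^{-1}K$, and define $E_i$, $G$ and $\Xi$ at $s$ as above. As $s\to+\infty$, we have $K_s\to K$ and $E_i\to0$ for $i\in S$. For $w\in\mathbf W_N$, the matrices in \eqref{eq:node} and $\Gamma^{-1}$ stay bounded. Thus
\[
X_j\Gamma^{-1}G=K_s-Y_jE_j-X_j\Gamma^{-1}\sum_{i\in S}w_i\Theta_iE_i\to K .
\]
By \eqref{eq:border}, the forms $\Xi\in\mathcal P$ converge to $\Delta(\infty,\cdot)$ on $\mathbf W_N$, hence coefficientwise. Therefore $\Delta(\infty,\cdot)\in\mathcal P$.
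\end{proof}

Lemma~\ref{lem:det} gives a feasible vector at each frequency, but this vector may vary with $s$. We need one coefficient that vanishes nowhere. Since the local observers and their orders can change with $N$, we find it in a limit provided by Lemma~\ref{lem:duf}.

\begin{theorem}\label{thm:lower}
Consider local observers \eqref{eq:class} of width $q$, one per type, under Assumptions~\ref{as:B} and~\ref{as:u}.
\begin{itemize}
\item[(i)] If $q<q^\circ$, there is $N_0$ such that no choice of them forms a DUIO on all complete networks with $N_0$ nodes.
\item[(ii)] If $q<q^*$, then for each compact subset of the open left half-plane there is $N_0$ such that no choice of them forms, on all complete networks with $N_0$ nodes, a DUIO with its sliding poles in that subset.
\end{itemize}
Thus every plug-and-play design has width at least $q^\circ$, and every uniform one has width at least $q^*$.
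\end{theorem}

\begin{proof}
For (i), take $\Omega=\Lambda=\Cp$; by Lemma~\ref{lem:freq}, a DUIO has no sliding pole there. For (ii), enclose the compact set in a closed disc in the open left half-plane and take the second pair $(\Omega,\Lambda)$. Suppose that no $N_0$ exists. Then Lemma~\ref{lem:det} applies to $N=\ell!$ for all large $\ell$. We shall find $d^*$ with $|d^*|=q$ that is feasible at every $s\in\Lambda$, which contradicts the assumption on $q$. For $M=1$ there is only one monomial and this is immediate, so let $M\ge2$.

Let $D+1$ be the number of monomials of degree $q$. By Lemma~\ref{lem:det}(a), the coefficients of $\Delta$ have no common zero. They define a holomorphic map $c^{(\ell)}:\Omega\to\mathbb P^D$. For a vector $w$ of positive integers, consider the hyperplane
\[
\mathcal H_w=\Big\{[c_d]\in\mathbb P^D:\ \textstyle\sum_dc_dw^d=0\Big\}.
\]
If $\ell\ge|w|$, a multiple of $w$ lies in $\mathbf W_{\ell!}$, so $c^{(\ell)}$ omits $\mathcal H_w$.

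Some $2D+1$ of these hyperplanes are in general position. Indeed, the monomials are linearly independent, so each determinant that must not vanish is a nonzero polynomial in the chosen vectors. The product of these polynomials is nonzero at some point with positive integer coordinates.

By Lemma~\ref{lem:duf}, a subsequence of $c^{(\ell)}$ converges to a holomorphic map $c:\Omega\to\mathbb P^D$. Near any point we can normalize one homogeneous coordinate to $1$, and the others then converge uniformly. By Hurwitz's theorem, each set $c^{-1}(\mathcal H_w)$ is open. It is also closed, so
\begin{equation}\label{eq:dich}
c\text{ omits }\mathcal H_w\quad\text{or}\quad c(\Omega)\subseteq\mathcal H_w .
\end{equation}

For a positive integer $\mu$, let $w_i=\mu^{(q+1)^i}$. Then $w^d=\mu^{e(d)}$, and the exponents $e(d)=\sum_id_i(q+1)^i$ are distinct for $|d|=q$. Among the coordinates $c_d$ of $c$ that do not vanish identically, let $c_{d^*}$ have the largest exponent. On a small disc, in a normalization as above,
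\[
\mu^{-e(d^*)}\sum_dc_d(s)\mu^{e(d)}\to c_{d^*}(s)
\]
uniformly as $\mu\to\infty$. The limit is not identically zero. By \eqref{eq:dich}, the left side is therefore zero-free for large $\mu$. Hurwitz's theorem now shows that $c_{d^*}$ has no zero in $\Omega$.

Fix $s\in\Lambda$. Since $c_{d^*}(s)\ne0$, we have $c^{(\ell)}_{d^*}(s)\ne0$ for some $\ell$. By Lemma~\ref{lem:det}(b), $d^*$ is feasible at $s$.
\end{proof}

\section{Distributed Unknown Input Observer}\label{sec:duio}

\subsection{Construction}
Let $q\ge\max\{q^*,\nu_0,1\}$. Take $d$ feasible on $\Cb$, and increase its entries until $|d|=q$. Give each index $j\in\{1,\dots,q\}$ an \emph{owner} type, so that type $i$ owns $d_i$ indices. Let $\M_j$ be generated by the rows of $R_i$, where $i$ owns $j$, and let $\M_0$ be generated by the rows of $R_0$. If $I\ne\varnothing$ and $S$ is the set of owners of $I$, then
\[
\dim\V_I(s)=n-\dim\K_S(s)\ge n-\sum_{i\notin S}d_i\ge n-q+|I| .
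\]
For $I=\varnothing$, inequality \eqref{eq:rado} follows from $q\ge\nu_0$. Lemma~\ref{lem:rado} thus gives $T=\col(T_1,\dots,T_q)$ and matrices $U_0,U$ over $\RH$ with
\begin{equation}\label{eq:bezout}
U_0R_0+UT=I_n .
\end{equation}
If $q=n$, the same argument works with $\M_0=0$. In that case we take $U_0=0$ and $U=T^{-1}$.

A matrix over $\RH$ applied to a signal will mean the zero-state response. A \emph{transient} is the output of an autonomous Hurwitz linear system whose initial state is a linear function of $(x(0),\xi(0))$. We write $f\approx g$ if $f-g$ is a transient. Transients remain transients under sums, differentiation and stable filtering. Every filter below is realized with a Hurwitz state matrix, so its initial state contributes only a transient.

From \eqref{eq:plant} and \eqref{eq:R},
\[
R_0x\approx0,\qquad R_ix\approx\col\Big(y_i,\ \frac{1}{s+1}P_iB_iu_i\Big).
\]
Let $\zeta^*=Tx$. A node whose type owns $j$ can compute $\zeta_j^*$, up to a transient, by filtering its own data. Moreover $x\approx U\zeta^*$ by \eqref{eq:bezout}. With $T_\infty=T(\infty)$, we have $\dot\zeta^*=T_\infty\dot x+s(T-T_\infty)x$. Hence
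\begin{equation}\label{eq:model}
\begin{aligned}
\dot\zeta^*&\approx\Phi\zeta^*+T_\infty Bu,\\
\Phi&=\big(s(T-T_\infty)+T_\infty A\big)U\in\RH^{q\times q}.
\end{aligned}
\end{equation}

A node $k$ of type $i$ keeps a vector $\zeta_k\in\R^q$. If $i$ owns $j$, then $\zeta_{k,j}\approx\zeta_j^*$ is the output of the filter just described. Otherwise
\begin{equation}\label{eq:obs}
\dot\zeta_{k,j}\in(\Phi\zeta_k+T_\infty B_iu_i)_j+\chi\sigma_{k,j}+\gamma\Sign(\sigma_{k,j}).
\end{equation}
The estimate is $\hat x_k=U\zeta_k$. The messages and sliding variables are
\begin{equation}\label{eq:v1}
z_k=\zeta_k,\qquad\sigma_{k,j}=(r_k)_j,
\end{equation}
or, as an alternative when $q=n$,
\begin{equation}\label{eq:v2}
z_k=\hat x_k,\qquad\sigma_{k,j}=(Tr_k)_j .
\end{equation}
In the node, $\Phi$, $U$ and $T$ are filters with arbitrary initial states. Both versions have the form \eqref{eq:class}.

The next lemma extends the Lyapunov argument of \cite{src} to dynamic couplings and to transients inside the sign function.

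\begin{lemma}\label{lem:relay}
Let $\Q$ be symmetric positive definite, and let $\boldsymbol\Phi$ be a matrix over $\RH$. Let $\epsilon$ be absolutely continuous, with
\begin{equation}\label{eq:err}
\sigma\approx-\Q\epsilon,\qquad
\dot\epsilon\approx\boldsymbol\Phi\epsilon-b+\chi\sigma+\gamma\lambda,
\end{equation}
where $\lambda\in\Sign(\sigma)$ and $\|b(t)\|_\infty\le\gamma$. If $\chi>\|\boldsymbol\Phi\|_{\mathcal H_\infty}/\sigma_{\min}(\Q)$, then $\epsilon(t)\to0$. Moreover, $\|\epsilon(t)\|$ is at most a constant, independent of $b$ and $t$, times $\|\epsilon(0)\|+\|x(0)\|+\|\xi(0)\|$.
\end{lemma}

\begin{proof}
Let $\tilde\epsilon=-\Q^{-1}\sigma\approx\epsilon$. Then $\dot{\tilde\epsilon}=\boldsymbol\Phi\tilde\epsilon+\theta-b+\chi\sigma+\gamma\lambda$ for a transient $\theta$. Put $V=\frac12\tilde\epsilon^\top\Q\tilde\epsilon$. Since $\sigma^\top b\le\gamma\|\sigma\|_1=\gamma\sigma^\top\lambda$,
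\begin{equation}\label{eq:Vdot}
\dot V=-\sigma^\top\dot{\tilde\epsilon}\le-\chi\|\sigma\|^2+\|\sigma\|\,\|\boldsymbol\Phi\tilde\epsilon+\theta\| .
\end{equation}
Let $\alpha=\chi-\|\boldsymbol\Phi\|_{\mathcal H_\infty}/\sigma_{\min}(\Q)>0$, and let $\|\cdot\|_t$ be the $L^2$ norm on $[0,t]$. Integration gives $V(t)+\alpha\|\sigma\|_t^2\le V(0)+\|\sigma\|_t\|\theta\|_t$. Hence
\[
V(t)+\frac\alpha2\|\sigma\|_t^2\le V(0)+\frac1{2\alpha}\|\theta\|_t^2 .
\]
This proves the bound. It also shows that $\sigma$ and $\tilde\epsilon$ are square integrable. By \eqref{eq:Vdot}, $\dot V$ is bounded above by an integrable function, so $V$ has a limit. The limit is zero because $V$ is integrable.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:B} and~\ref{as:u} hold, and let $q\ge\max\{q^*,\nu_0,1\}$. If
\begin{equation}\label{eq:gains}
\chi>N^2\|\Phi\|_{\mathcal H_\infty},\qquad \gamma>\bar u_{\max}\|T_\infty B\|_\infty,
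\end{equation}
then \eqref{eq:obs} with \eqref{eq:v1} is a DUIO on every network with at most $N$ nodes. For $q=n$, so is \eqref{eq:obs} with \eqref{eq:v2}. In both cases the sliding poles lie in a finite subset of the open left half-plane that does not depend on $N$ or on the network.
\end{theorem}

\begin{proof}
The right-hand side has compact convex values, is upper semicontinuous in the state and grows linearly. So solutions exist on $[0,\infty)$ \cite{filippov}.

Stack into $\epsilon$ the errors $\zeta_{k,j}-\zeta_j^*$ for which the type of $k$ does not own $j$. The other errors are transients. In both versions
\[
\sigma_{k,j}\approx\textstyle\sum_la_{kl}(\zeta_{l,j}-\zeta_{k,j});
\]
for \eqref{eq:v2} this follows from $TU=I_n$. Thus $\sigma\approx-\Q\epsilon$. Here $\Q$ is block diagonal, and its $j$th block is $\Lap$ with the nodes whose type owns $j$ deleted.

At least one node is deleted in each block. If a vector $f$ vanishes at some node, the Cauchy--Schwarz inequality along a path gives $f_k^2\le Nf^\top\Lap f$ for all $k$. Hence $\Q$ is positive definite, with $\sigma_{\min}(\Q)\ge N^{-2}$.

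Subtracting \eqref{eq:model} from \eqref{eq:obs} gives \eqref{eq:err}. The matrix $\boldsymbol\Phi$ is a principal submatrix of $\Phi\otimes I$, and the entries of $b$ are $(T_\infty\bar B_i\bar u_i)_j$. By \eqref{eq:gains}, Lemma~\ref{lem:relay} applies. Since $\hat x_k-x\approx U(\zeta_k-\zeta^*)$, the estimation errors satisfy Definition~\ref{def:duio}. If $x\equiv0$ and $u\equiv0$, then $\zeta^*=0$. All filters are then driven by signals bounded by a multiple of $\|\xi(0)\|$, so $\xi$ obeys such a bound too.

Finally, let $s\in\C$ not be an eigenvalue of any filter, and consider \eqref{eq:slide} with $x=0$ and $u=0$. The owned components of each $\zeta_k$ vanish. Then $\sigma=-\Q\epsilon=0$ gives $\zeta_k=0$ for all $k$. So all filter states vanish, and $\xi=0$, $\lambda=0$. The point $\infty$ is not a sliding pole, because $\boldsymbol\Sigma\mathbf J=-\gamma\Q$. The filters do not depend on $N$ or on the network, which proves the last claim.
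\end{proof}

\begin{remark}\label{rem:src}
Under \eqref{eq:joint}, the observer \eqref{eq:src} is also a uniform plug-and-play design. Its errors modulo $\W_{g,i}^*$ are transients. Let $W$ be block diagonal, with block $W_i$ at each node of type $i$. Then $\epsilon=W^\top\col(\hat x_k-x)$ satisfies \eqref{eq:err} with a constant $\boldsymbol\Phi$ and with $\Q=W^\top(\Lap\otimes I_n)W$, which is positive definite by \eqref{eq:joint}. There are finitely many networks with at most $N$ nodes, so one pair $(\chi,\gamma)$ serves them all in Lemma~\ref{lem:relay}. As in the last proof, the sliding poles are among the eigenvalues of the quotient maps. Unlike \eqref{eq:src}, the design \eqref{eq:obs} needs the whole list of types to compute its filters.
\end{remark}

\subsection{Exact Condition and Worst Case}
Since $\nu_0\le n$, Theorems~\ref{thm:lower} and~\ref{thm:upper} combine as follows.

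\begin{corollary}\label{cor:exact}
Let Assumptions~\ref{as:B} and~\ref{as:u} hold. A uniform plug-and-play design in which the nodes exchange estimates exists if and only if
\[
q^*\le n .
\]
For $q\ge\max\{\nu_0,1\}$, a uniform plug-and-play design of width $q$ exists if and only if $q\ge q^*$. If $q^\circ=q^*$, both statements also hold without the word uniform.
\end{corollary}

\begin{theorem}\label{thm:worst}
Consider plants and sensor types that satisfy Assumptions~\ref{as:B} and~\ref{as:u} and the centralized condition \eqref{eq:central}.
\begin{itemize}
\item[(i)] A uniform plug-and-play design of width $\lfloor3n/2\rfloor$ always exists.
\item[(ii)] For each $n\ge2$ there is an instance with no plug-and-play design of smaller width, uniform or not.
\item[(iii)] For integer data, it is NP-hard to decide whether there is a plug-and-play design in which the nodes exchange estimates. The same holds for uniform designs.
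\end{itemize}
\end{theorem}

\begin{proof}
(i) By \eqref{eq:central}, the rows of $R_1,\dots,R_M$ have zero common kernel at every point of $\Cb$. Choose a minimal set of rows with this property, and let $d_i$ of them come from $R_i$. The rows of the types in $S$ vanish on $\K_S(s)$, so the other chosen rows are jointly injective on it. Hence $d$ is feasible on $\Cb$.

Suppose that we have chosen $a$ output rows and $b$ rows of the form $p_j^\top(sI-A)/(s+1)$. By minimality, the output rows are independent, so their kernel $\mathscr N$ has dimension $n-a$. The vectors $p_j$ are independent for the same reason, so $b\le n$. The pairs of functionals $(p_j^\top|_{\mathscr N},\,p_j^\top A|_{\mathscr N})$ are independent as well. Otherwise one of the $b$ rows would be a constant combination of the others on $\mathscr N$, and could be removed. Thus $b\le2(n-a)$, and
\[
2(a+b)=(2a+b)+b\le3n .
\]
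So $q^*\le\lfloor3n/2\rfloor$, and Theorem~\ref{thm:upper} applies.

(ii) Place two or more instances satisfying \eqref{eq:central} side by side, each with its own types, which read nothing from the other parts. Then $\K_S(s)$ is the direct sum of the corresponding subspaces of the parts. A vector $d$ is feasible at $s$ if and only if its restriction to each part satisfies the inequality in \eqref{eq:feas} for all sets of types of that part, the empty set included. For necessity, let $S$ contain all types of the other parts. For sufficiency, add the inequalities.

Each copy of Example~\ref{ex:two} therefore contributes $3$ to both $q^\circ$ and $q^*$. The plant $\dot x=x$ with the single sensor $y=x$ contributes $1$. Take $\lfloor n/2\rfloor$ copies of Example~\ref{ex:two}, and add this scalar plant if $n$ is odd. Then $q^\circ=\lfloor3n/2\rfloor$, and Theorem~\ref{thm:lower}(i) applies.

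(iii) We reduce from Set Cover \cite{karp}, which we encode in a diagonal plant in the spirit of \cite{olshevsky}. Let sets $G_i$ cover $\{1,\dots,g\}$, let $\kappa^*$ be the least size of a subcover, and let $1\le\kappa<g$. Take $\dot x=\diag(1,\dots,g)x$, and let type $i$ measure the coordinates in $G_i$. Then $\dim\K_S(s)$ is $1$ if $s$ is an element of $\{1,\dots,g\}$ that $S$ does not cover, and is $0$ otherwise. The inequalities for all $S$ and $s$ say that the support of $d$ is a cover. So this part contributes $\kappa^*$.

Add $g-\kappa$ copies of Example~\ref{ex:two}. Then
\[
n=g+2(g-\kappa),\qquad q^\circ=q^*=\kappa^*+3(g-\kappa).
\]
Hence $q^*\le n$ if and only if $\kappa^*\le\kappa$. Corollary~\ref{cor:exact} completes the reduction.
\end{proof}

\section{Case Studies}\label{sec:case}

\subsection{A Two-State Plant}
Theorem~\ref{thm:lower} does not give a value of $N_0$. For Example~\ref{ex:two} one can be computed. Note that a fusion center would know both inputs of this plant and could use an ordinary Luenberger observer.

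\begin{proposition}\label{prop:37}
For Example~\ref{ex:two}, no local observers \eqref{eq:class} of width $2$, one per type, form a DUIO on all complete networks with $37$ nodes. In particular, none that exchange estimates do.
\end{proposition}

\begin{proof}
Suppose otherwise, and apply Lemma~\ref{lem:det} with $\Omega=\Lambda=\Cp$. Each $\K_i(s)$ is nonzero, so $\Delta$ contains no term $w_i^2$. Write
\[
\Delta=f\,w_2w_3+g_1w_1w_3+g_2w_1w_2,\qquad g=g_1+g_2 .
\]
By Example~\ref{ex:two}, only $w_2w_3$ can occur at $s=1$, and only $w_1w_3$ at $s=2$. Hence $g(1)=0$ and $f(2)=0$.

The networks with $w=(35,1,1)$, $(33,2,2)$ and $(1,18,18)$ show that $f+35g$, $2f+33g$ and $18f+g$ have no zero in $\Cp$. Put
\[
\varphi=-\frac{16(f+35g)}{18f+g},\quad\text{so that}\quad
1-\varphi=\frac{17(2f+33g)}{18f+g}.
\]
Then $\varphi$ is holomorphic in $\Cp$ and omits $0$ and $1$. It satisfies $|\varphi(1)|=8/9$ and $|\varphi(2)|=560$. The map $s=(1+z)/(1-z)$ takes the unit disc onto $\Cp$, and sends $0$ to $1$ and $1/3$ to $2$. Lemma~\ref{lem:hay} gives $|\varphi(2)|\le e^{2\pi}<536$, a contradiction.
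\end{proof}

\subsection{A Vehicle Platoon with Interactions}
Consider the platoon of \cite{src}, with $M\ge2$ vehicles and an added linear interaction:
\[
\dot x_{i,1}=x_{i,2},\quad\dot x_{i,2}=x_{i,3},\quad
\tau\dot x_{i,3}=-x_{i,3}+u_i+\phi_i^\top x .
\]
The states are position, velocity and acceleration, and $\tau>0$. Type $i$ reads $u_i$, $x_{i,1}$ and $x_{i,2}$. Let $e_{i,j}$ denote the coordinate vectors.

An arbitrarily weak interaction can destroy \eqref{eq:joint}. Let $\phi_2^\top x=\varepsilon(x_{1,1}-x_{2,1})$ with $\varepsilon\ne0$, as for a drag force that depends on the gap, and let the other $\phi_i$ vanish. Let $\W$ be a $(C_2,A)$-invariant subspace containing $\image\bar B_2$. Then $e_{1,3}\in\W$ and $A(\W\cap\kernel C_2)\subseteq\W$. Since
\[
Ae_{1,3}=e_{1,2}-\tfrac1\tau e_{1,3},\quad Ae_{1,2}=e_{1,1},\quad Ae_{1,1}=\tfrac\varepsilon\tau e_{2,3},
\]
we get $e_{2,3}\in\W$. Also $e_{2,3}\in\image\bar B_i$ for $i\ne2$. So $e_{2,3}$ lies in every $\W_{g,i}^*$, and \eqref{eq:joint} fails. This vector also lies in every $\kernel C_i$, so the output feedthrough of \cite{bridging,caoyin} does not remove the obstruction.

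The new condition holds for all $\phi_1,\dots,\phi_M$. For finite $s$, the three coordinates of each vehicle in a vector of $\K_0(s)$ are proportional to $(1,s,s^2)$. In a vector of $\K_S(s)$ they vanish for $i\in S$. Hence $\dim\K_S(s)\le M-|S|$. The subspace $\K_S(\infty)$ is spanned by the $e_{i,3}$ with $i\notin S$, so its dimension is $M-|S|$. It follows that $q^*=\nu_0=M=n/3$.

By Corollary~\ref{cor:exact}, the vehicles can exchange estimates. They can instead transmit $M$ signals, which for four vehicles means $4$ in place of $12$. No uniform plug-and-play design uses fewer. Without interactions we also have $q^\circ=M$, and then no plug-and-play design uses fewer.

\section{Conclusions}\label{sec:con}
For uniform plug-and-play DUIOs with linear time-invariant sliding motion that exchange estimates, the joint geometric condition can be relaxed to $q^*\le n$ and no further. Reaching the centralized condition requires wider messages, and $\lfloor3n/2\rfloor$ signals is the exact worst case. The lower bound does not cover local observers that are tuned to one known network, that depend on node identifiers, or whose sliding motion is nonlinear or time-varying. Within the class studied here, two questions remain open: which widths below $\nu_0$ are possible, and what the least width of a nonuniform design is when $q^\circ<q^*$.

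\end{document}
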